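\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\Lip}{\operatorname{Lip}}

\title{\bf Non-Monotone State-Dependent Delays in Hamilton--Jacobi Equations: Uniqueness and Sharp Existence Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Hamilton--Jacobi equations on Lipschitz histories for control problems and differential games with a state-dependent delay. The coefficients are continuous and locally Lipschitz in the state, the dynamics have linear growth, and viscosity solutions are defined through polygonal extensions. For control problems with a locally Lipschitz terminal cost, Jiang, Mendico, Wei, Zeng and Zheng proved that the value functional is the unique locally Lipschitz solution, provided that the delayed time increases at a uniform rate. We remove this monotonicity hypothesis, allow the delay to depend on the control, and prove uniqueness among all functionals that are left-continuous along Lipschitz paths. We also determine exactly which moduli for the terminal cost, the time dependence and the concentration of the delayed time guarantee that a solution exists. For control problems with unrestricted delayed times, and with dynamics and delay Dini continuous in time, the exact requirement is Osgood's condition on the modulus of the terminal cost. For uniformly increasing delayed times, the critical H\"older exponent is $1/2$. For games with unrestricted delayed times, existence can fail even when all the data are Lipschitz.

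\medskip
\noindent\textbf{2020 AMS:} 49L25, 49L20; 49N70; 34K35; 35F21
\end{abstract}

\section{Introduction}

\subsection*{The model and motivations}

Consider the control system
\[
\dot x(s)=f\bigl(s,x(s),x(D(s)),\alpha(s)\bigr),\qquad D(s)=s-\tau\bigl(s,x(s),\alpha(s)\bigr),
\]
started at time $t$ from a Lipschitz history $w$. Let $\rho(t,w)$ be the infimum over $\alpha$ of a running cost plus a terminal cost $g$. The Hamilton--Jacobi equation for $\rho$ is posed on a function space. Jiang, Mendico, Wei, Zeng and Zheng \cite{JMWZZ} showed that it can nevertheless be tested in finite dimensions: one prolongs $w$ by a segment and regards $\rho$ as a function of the free endpoint. They proved that $\rho$ is a viscosity solution in this sense, and that it is the only one in the class $\Phi$ of functionals that are locally Lipschitz in time and in the norm
\[
\|w\|_{\cX}=\|w(0)\|+\|w\|_{L^1}
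\]
\cite[Theorems 3.10 and 4.6]{JMWZZ}. There, $g$ is locally Lipschitz in the same norm, the delay is $C^1$ and independent of the control, and all trajectories issuing from a bounded set are required to satisfy
\begin{equation}\label{eq:monotone}
\dot D(s)\ge d>0 .
\end{equation}

Condition \eqref{eq:monotone} limits how strongly the control can act on the delay. It already fails for $\dot x=\alpha$, $|\alpha|\le2$, $\tau=1+\sin x$, where the controller can stop or reverse the delayed time. Without \eqref{eq:monotone}, the system may read a single point of its past for a positive length of time. The value functional then need not belong to $\Phi$ (Remark~\ref{rem:classes}), and both parts of the argument in \cite{JMWZZ} break down. The purpose of this paper is to find the exact range of validity of the characterization.

\subsection*{Main results}

We assume throughout that the coefficients are continuous and locally Lipschitz in the state, that $f$ has linear growth, and that $g$ is continuous on bounded sets of equi-Lipschitz histories. We use the test functions and cones of \cite{JMWZZ}. No convexity is assumed, and zero-sum games are treated together with control problems.

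The first result is a comparison principle that requires no further hypothesis (Theorem~\ref{thm:comparison}). Subsolutions and supersolutions need only be semicontinuous from the left along each Lipschitz path. Neither continuity in the history nor local boundedness is assumed. In particular, any viscosity solution that is left-continuous along Lipschitz paths equals $\rho$.

The second result decides when $\rho$ is a solution. The answer involves three concave functions. The first, $\omega$, is a local modulus of continuity of $g$ for $\|\cdot\|_\cX$. The second, $\sigma$, is a local modulus of continuity of $f$ and $\tau$ in time. The third, $m(h)$, bounds up to a constant the time that $D$ spends in an interval of length $h$. The choice $m\equiv1$ imposes no restriction, while \eqref{eq:monotone} gives $m(h)=h$. For control problems, $\rho$ is a viscosity solution if
\begin{align}
&\limsup_{h\downarrow0}\frac1{m(h)}\int_0^h\frac{\omega^{-1}(r)}{r^2}\,dr=\infty, \tag{C1}\label{C1}\\
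&\liminf_{h\downarrow0}\frac{\omega\bigl(h\,\sigma(h)\,m(h)\bigr)}{h}=0. \tag{C2}\label{C2}
\end{align}
For games, it is a viscosity solution if
\begin{equation}
\liminf_{h\downarrow0}\frac{\omega\bigl(h\,m(h)\bigr)}{h}=0 \tag{G}\label{CG}
\end{equation}
(Theorem~\ref{thm:existence}). These conditions are exact: whenever one of them fails, some problem of the corresponding kind with the given $\omega,\sigma,m$ has no viscosity solution (Theorem~\ref{thm:sharp}).

Conditions \eqref{C1} and \eqref{C2} always hold when $\omega(r)=r$. Hence the characterization of \cite{JMWZZ}, in the larger uniqueness class, is valid with no monotonicity at all (Corollary~\ref{cor:lipschitz}). When $m\equiv1$ and $\sigma$ is a Dini modulus, the two conditions reduce to Osgood's condition $\int_0^1dr/\omega(r)=\infty$. When $m(h)=h$, every H\"older exponent of $g$ above $1/2$ is allowed, and the exponent $1/2$ is not. Finally, \eqref{CG} never holds when $m\equiv1$, so some restriction on the delayed time is needed for games (Corollary~\ref{cor:thresholds}).

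The main difficulty lies in the existence proof. Replacing an arc of duration $h$ by its chord changes a history by $O(h)$ in the uniform norm, while the viscosity inequalities tolerate only an error $o(h)$. Lipschitz continuity of $\rho$ in that norm is therefore insufficient. For control problems we use instead a one-sided estimate, in which the error is integrated against the limiting distribution of the delayed time along a minimizing sequence. This finite measure does not depend on $h$, so it cannot have large mass at every scale. In a game, the opponent can choose a different measure for each $h$.

\subsection*{Historical background}

Uniqueness of trajectories for state-dependent delays and Lipschitz histories goes back to Driver \cite{Driver}; see also \cite{HKWW}. Hamilton--Jacobi equations with co-invariant derivatives are surveyed in \cite{GL}.

Lukoyanov \cite{Luk} obtained inequalities for directional derivatives of the value in systems with constant and distributed delays. Criteria involving only finite-dimensional directions were established for general Hamiltonians in \cite[Theorem 3.2]{GP} and \cite[Corollary 4.6]{GLip}. Plaksin \cite{Plaksin} introduced finite-dimensional test functions for delay games, and the polygonal version used here is due to \cite{JMWZZ}. The finite-dimensional criteria in \cite{GLip,GP,JMWZZ,Plaksin} all rely on Lipschitz continuity of the solution in the current state and an integral norm of the history. That property is not available in our setting.

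For Hamiltonians that are locally Lipschitz in the uniform norm, comparison is known for notions of solution based on infinite-dimensional families of paths. See \cite{BK,GMin,GLP} for minimax solutions and \cite{GVisc,GP,Zhou} for viscosity solutions. Those results assume continuity or semicontinuity in the path variable, and they do not show that the value passes the polygonal tests. Our uniqueness proof follows the minimax scheme of \cite{GLP,Subbotin}, in the form of the extremal shift of Krasovskii and Subbotin \cite{KS}, and uses a quartic variant of Zhou's functional \cite{Zhou}. A semicontinuity condition from the left along paths, together with semicontinuity of finite-dimensional sections, appears in Peng's note \cite{Peng}. The dynamic programming arguments for games are those of Evans and Souganidis \cite{ES}.

\medskip

Section~\ref{sec:setting} states the assumptions. Section~\ref{sec:dpp} proves that the value functional is a viscosity solution under the conditions above. Section~\ref{sec:unique} is devoted to uniqueness, and Section~\ref{sec:sharp} to the necessity of the conditions.

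\section{Setting of the problem}\label{sec:setting}

Fix $I=[t_0,T]$ and $\bar\tau>0$, and write $\Lip=\Lip([-\bar\tau,0];\R^n)$ and $\G=I\times\Lip$. The Euclidean norm is $\|\cdot\|$, and $\|w\|_\cX=\|w(0)\|+\|w\|_1$. For a path $x$ we put $x_s(\theta)=x(s+\theta)$, $\theta\in[-\bar\tau,0]$. The sets
\[
V(R)=\{w\in\Lip:\ \|w\|_\infty\le R,\ \|\dot w\|_\infty\le R\}
\]
carry the uniform norm and are compact.

A \emph{modulus} is a concave increasing homeomorphism of $[0,\infty)$. A modulus $\omega$ is subadditive, and $\omega(r)/r$ is nonincreasing. In particular, $\omega(cr)$ lies between $\omega(r)$ and $c\,\omega(r)$ for every $c>0$, and $r\le C\omega(r)$ on bounded intervals. We use these facts without comment.

Let $A,B$ be nonempty compact metric spaces and $U=A\times B$. We speak of a \emph{control problem} when $B$ is a single point, and of a \emph{game} in general.

\begin{assumption}\label{ass:standing}
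The data satisfy the following conditions, where $\omega$ and $\sigma$ are moduli.
\begin{enumerate}
\item The maps $(f,L):I\times\R^n\times\R^n\times U\to\R^n\times\R$ and $\tau:I\times\R^n\times U\to[0,\bar\tau]$ are continuous, and $\|f(t,z,y,u)\|\le C_f(1+\|z\|+\|y\|)$ for some $C_f>0$.
\item For each $R>0$, the maps $f,L,\tau$ are Lipschitz in $(z,y)$ on $\{\|z\|,\|y\|\le R\}$, uniformly in $(t,u)$.
\item For each $R>0$ there is $C_R$ such that, for $t,s\in I$, $\|z\|,\|y\|\le R$ and $u\in U$,
\[
\|f(t,z,y,u)-f(s,z,y,u)\|+|\tau(t,z,u)-\tau(s,z,u)|\le C_R\,\sigma(|t-s|).
\]
\item For each $R>0$ there is $C_R$ such that the terminal cost $g:\Lip\to\R$ satisfies
\[
|g(w)-g(w')|\le C_R\,\omega(\|w-w'\|_\cX),\qquad w,w'\in V(R).
\]
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:moduli}
Conditions 3 and 4 only give names to the moduli. Suppose that $g$ is continuous on every $V(R)$. By compactness, it is uniformly continuous on $V(j)$ for $\|\cdot\|_\cX$. It therefore satisfies condition 4 for $R=j$ with a modulus $\omega_j$, which we normalize by $\omega_j(1)=1$. Then $\omega=\sum_j2^{-j}\omega_j$ works for every $R$. In the same way, condition 1 implies condition 3 for some $\sigma$.
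\end{remark}

For $(t,w)\in\G$ and $u\in U$, set
\[
(\cF,\cL)(t,w,u)=(f,L)\bigl(t,w(0),w(-\tau(t,w(0),u)),u\bigr).
\]
These maps are uniformly continuous on $I\times V(R)\times U$. Let $w,w'\in V(R)$, and write $\tau=\tau(t,w(0),u)$ and $\tau'=\tau(t,w'(0),u)$. Since $\|w'(-\tau)-w'(-\tau')\|\le R|\tau-\tau'|$, there is $\lambda_R$ such that
\begin{equation}\label{eq:key}
\|(\cF,\cL)(t,w,u)-(\cF,\cL)(t,w',u)\|\le\lambda_R\bigl(\|(w-w')(0)\|+\|(w-w')(-\tau)\|\bigr).
\end{equation}
Only the delay associated with $w$ occurs on the right-hand side.

An \emph{admissible extension} of $(t,w)$ up to time $s\in[t,T]$ is a Lipschitz path $x:[t-\bar\tau,s]\to\R^n$ such that $x_t=w$ and
\[
\|\dot x(r)\|\le1+C_f\Bigl(1+2\max_{[t-\bar\tau,r]}\|x\|\Bigr)\qquad\text{for a.e. }r\in(t,s).
\]
Prolonging such a path by an admissible extension of $(s,x_s)$ gives an admissible extension of $(t,w)$. By Gronwall's inequality, for each $R$ there is $R'\ge R$ such that, when $w\in V(R)$, all admissible extensions are bounded by $R'$ and $R'$-Lipschitz. Thus
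\begin{equation}\label{eq:bounds}
x_r\in V(R'),\qquad\|x_r-w\|_\infty\le R'(r-t),\qquad r\in[t,s].
\end{equation}

Let $\mathcal A_t$ and $\mathcal B_t$ be the sets of measurable maps from $(t,T)$ to $A$ and to $B$. For $u=(\alpha,\beta)\in\mathcal A_t\times\mathcal B_t$, the state equation
\begin{equation}\label{eq:state}
\dot x(s)=\cF(s,x_s,u(s))\quad\text{for a.e. }s\in(t,T),\qquad x_t=w,
\end{equation}
has a unique Lipschitz solution, called the trajectory. Indeed, put $k(s)=(\|w\|_\infty+\frac12)e^{2C_f(s-t)}-\frac12$. The paths with $x_t=w$ and $\|\dot x\|\le\dot k$ on $(t,T)$ form a compact convex set, which the integral operator of \eqref{eq:state} maps continuously into itself. Schauder's theorem gives existence, and uniqueness follows from \eqref{eq:key} and Gronwall's inequality. Trajectories are admissible extensions.

The \emph{occupation measure} of the delayed time is the finite measure on $[t-\bar\tau,T]$ given by
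\[
\mu_{t,w,u}(Z)=\bigl|\{s\in(t,T):\ D(s)\in Z\}\bigr|,\qquad D(s)=s-\tau(s,x(s),u(s)).
\]

\begin{definition}\label{def:type}
Let $m$ be a modulus or the constant $1$. A problem satisfying Assumption~\ref{ass:standing} is \emph{of type} $(\omega,\sigma,m)$ if for each $R$ there is $C_R$ such that
\[
\mu_{t,w,u}(Z)\le C_R\,m(|Z|)
\]
for all $t\in I$, $w\in V(R)$, all controls $u$, and all intervals $Z$ with $0<|Z|\le1$.
\end{definition}

Every problem satisfying Assumption~\ref{ass:standing} is of type $(\omega,\sigma,1)$. The problems of \cite{JMWZZ} are control problems with $\omega(r)=r$ and $m(h)=h$. In Sections~\ref{sec:dpp} and~\ref{sec:unique} we consider a problem of type $(\omega,\sigma,m)$.

A \emph{strategy} at time $t$ is a map $\Gamma:\mathcal A_t\to\mathcal B_t$ such that, for every $s$, the equality $\alpha=\alpha'$ a.e.\ on $(t,s)$ implies $\Gamma\alpha=\Gamma\alpha'$ a.e.\ on $(t,s)$. The cost and the value functional are
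\[
J(t,w,u)=\int_t^T\cL(s,x_s,u(s))\,ds+g(x_T),\qquad
\rho(t,w)=\sup_\Gamma\inf_{\alpha}J\bigl(t,w,(\alpha,\Gamma\alpha)\bigr).
\]
For a game, $\rho$ is the upper value. For a control problem, it is simply $\inf_\alpha J$.

\section{Dynamic programming principle and viscosity solutions}\label{sec:dpp}

We begin with dynamic programming and with a stability estimate expressed through the occupation measure. We then show that $\rho$ is a viscosity solution.

\begin{theorem}[Dynamic programming principle]\label{thm:dpp}
For $(t,w)\in\G$ and $s\in(t,T]$,
\[
\rho(t,w)=\sup_\Gamma\inf_\alpha\Bigl\{\int_t^s\cL(r,x_r,u(r))\,dr+\rho(s,x_s)\Bigr\},
\]
where $u=(\alpha,\Gamma\alpha)$ and $x$ solves \eqref{eq:state}.
\end{theorem}

\begin{proof}
Fix $\Gamma$ and the restriction of $\alpha$ to $(t,s)$. They determine $x_s$, and the map $\alpha|_{(s,T)}\mapsto(\Gamma\alpha)|_{(s,T)}$ is a strategy at time $s$. The infimum of $J(t,w,u)$ over $\alpha|_{(s,T)}$ is therefore at most the expression in braces. This proves the inequality $\le$.

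For the converse, let $\Gamma$ be $\varepsilon$-optimal for the right-hand side, and for each $w'\in\Lip$ choose a strategy $\Gamma^{w'}$ that is $\varepsilon$-optimal for $\rho(s,w')$. Respond to $\alpha$ with $\Gamma\alpha$ on $(t,s)$ and with $\Gamma^{x_s}(\alpha|_{(s,T)})$ on $(s,T)$. This is a strategy, and its cost against every $\alpha$ is at least the right-hand side minus $2\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:stability}
For each $R$ there is $C$ such that, for $t\in I$, $w,w'\in V(R)$ and every control $u$,
\[
|J(t,w,u)-J(t,w',u)|\le C\,\omega\Bigl(\|w-w'\|_\cX+\int_{[t-\bar\tau,t)}\|(w-w')(r-t)\|\,\mu_{t,w,u}(dr)\Bigr).
\]
\end{lemma}

\begin{proof}
Let $Q$ be the argument of $\omega$; it is bounded in terms of $R$. Let $x,x'$ be the two trajectories, let $D$ be the delayed time of $x$, and put $E(s)=\max_{[t,s]}\|x-x'\|$. By \eqref{eq:key}, the values of $(\cF,\cL)$ along the two trajectories differ at time $s$ by at most
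\[
\lambda_{R'}\Bigl(2E(s)+\mathbf 1_{\{D(s)<t\}}\|(w-w')(D(s)-t)\|\Bigr).
\]
Integration gives $E(s)\le CQ+C\int_t^sE(r)\,dr$, so that $E(T)\le CQ$. The running costs therefore differ by at most $CQ\le C\omega(Q)$. Moreover,
\[
\|x_T-x'_T\|_\cX\le(1+\bar\tau)E(T)+\|w-w'\|_1\le CQ,
\]
and the terminal costs differ by at most $C\omega(Q)$.
\end{proof}

\begin{lemma}\label{lem:continuity}
For each $R$ there is $C$ such that, for $t,s\in I$ and $w,w'\in V(R)$,
\begin{equation}\label{eq:rho-cont}
|\rho(t,w)-\rho(s,w')|\le C\,\omega\bigl(|t-s|+\|w-w'\|_\infty\bigr).
\end{equation}
If $w(0)=w'(0)$ and $w=w'$ outside an interval of length $h\in(0,1]$, then
\begin{equation}\label{eq:rho-local}
|\rho(t,w)-\rho(t,w')|\le C\,\omega\bigl(\|w-w'\|_\infty\,m(h)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We have $|\rho(t,w)-\rho(t,w')|\le\sup_u|J(t,w,u)-J(t,w',u)|$. Hence Lemma~\ref{lem:stability} gives \eqref{eq:rho-cont} for $s=t$. Together with Definition~\ref{def:type} and $h\le Cm(h)$, it also gives \eqref{eq:rho-local}. Now let $t<s$. By \eqref{eq:bounds} and the case of equal times, the expression in braces in Theorem~\ref{thm:dpp} is always within $C\omega(s-t)$ of $\rho(s,w)$. So is $\rho(t,w)$.
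\end{proof}

\subsection{Viscosity solutions}

The Hamiltonian
\[
H(t,w,p)=\min_{a\in A}\max_{b\in B}\bigl\{p\cdot\cF(t,w,(a,b))+\cL(t,w,(a,b))\bigr\}
\]
is continuous on each $I\times V(R)\times\R^n$. We consider the problem
\begin{equation}\label{eq:HJ}
\partial^{ci}_t\varphi(t,w)+H\bigl(t,w,\nabla^{ci}\varphi(t,w)\bigr)=0\quad(t<T),\qquad\varphi(T,\cdot)=g.
\end{equation}
The derivatives are co-invariant derivatives \cite{GL}, but only the following weak formulation will be used.

Let $\Psi^+$ be the set of all $\varphi:\G\to\R$ such that
\[
\limsup_{r\uparrow s}\varphi(r,x_r)\le\varphi(s,x_s)
\]
for every Lipschitz path $x:[t_0-\bar\tau,T]\to\R^n$ and every $s\in(t_0,T]$. Put $\Psi^-=-\Psi^+$ and $\Psi=\Psi^+\cap\Psi^-$. The class $\Psi$ contains every functional that is continuous on each $I\times V(R)$. In particular it contains $\rho$. It also contains the class $\Phi$ of \cite{JMWZZ}, whose elements are Lipschitz on each $I\times V(R)$ for $|t|+\|w\|_\cX$.

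Given $(t,w)\in\G$ with $t<T$ and $l\in\R^n$, let $v^l$ be the polygonal extension with $v^l_t=w$ and $v^l(r)=w(0)+(r-t)l$ for $r\ge t$. Set $c(w)=C_f(1+2\|w\|_\infty)$.

\begin{definition}[Viscosity solution]\label{def:viscosity}
A functional $\varphi\in\Psi^+$ is a \emph{viscosity subsolution} if the following holds for all $(t,w)\in\G$ with $t<T$, all $\phi\in C^1(\R\times\R^n)$, all $C_*>c(w)$ and all $\delta\in(0,T-t]$. If the function
\[
(h,l)\mapsto\varphi(t+h,v^l_{t+h})-\phi(t+h,w(0)+hl),\qquad0\le h\le\delta,\quad\|l\|\le C_*,
\]
attains its maximum at $h=0$, then
\[
\partial_t\phi(t,w(0))+H\bigl(t,w,\nabla\phi(t,w(0))\bigr)\ge0 .
\]
\emph{Viscosity supersolutions} are defined with $\Psi^-$, minimum and $\le$ in place of $\Psi^+$, maximum and $\ge$. A \emph{viscosity solution} of \eqref{eq:HJ} is a functional that is both and equals $g$ at time $T$.
\end{definition}

This is \cite[Definition 3.7]{JMWZZ}, with $\Phi$ replaced by the larger classes $\Psi^\pm$. For fixed $(t,w,p)$ and a Lipschitz path $x$ with $x_t=w$, we abbreviate
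\[
\Delta\varphi(h,x)=\varphi(t+h,x_{t+h})-\varphi(t,w)-p\cdot\bigl(x(t+h)-w(0)\bigr)+hH(t,w,p).
\]

\begin{lemma}\label{lem:criterion}
A functional $\varphi\in\Psi^+$ is a viscosity subsolution if and only if
\begin{equation}\label{eq:sub}
\limsup_{h\downarrow0}\ \sup_{\|l\|\le C_*}\frac{\Delta\varphi(h,v^l)}h\ge0
\end{equation}
for all $(t,w,p)$ with $t<T$ and all $C_*>c(w)$. A functional $\varphi\in\Psi^-$ is a viscosity supersolution if and only if, for the same parameters,
\begin{equation}\label{eq:super}
\liminf_{h\downarrow0}\ \inf_{\|l\|\le C_*}\frac{\Delta\varphi(h,v^l)}h\le0 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that the left-hand side of \eqref{eq:sub} is less than $-\varepsilon<0$. Then $\phi(s,z)=p\cdot z-(H(t,w,p)+\varepsilon)s$ satisfies the maximum condition for small $\delta$, but $\partial_t\phi+H(t,w,\nabla\phi)=-\varepsilon$. So $\varphi$ is not a subsolution.

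Conversely, let $\phi$ satisfy the maximum condition, and let $(q,p)$ be its gradient at $(t,w(0))$. Then $\Delta\varphi(h,v^l)\le h(q+H(t,w,p))+o(h)$, uniformly for $\|l\|\le C_*$. Thus \eqref{eq:sub} gives $q+H(t,w,p)\ge0$. The second statement follows by reversing the inequalities.
\end{proof}

Dynamic programming yields such inequalities along trajectories. Fix $(t,w,p)$ with $t<T$, and put $\cH(u)=p\cdot\cF(t,w,u)+\cL(t,w,u)$. By \eqref{eq:bounds} and uniform continuity, there is a function $\eta$ with $\eta(0+)=0$ such that every trajectory from $(t,w)$ satisfies
\begin{equation}\label{eq:freeze}
\Bigl|p\cdot\bigl(x(t+h)-w(0)\bigr)+\int_t^{t+h}\bigl[\cL(s,x_s,u(s))-\cH(u(s))\bigr]\,ds\Bigr|\le h\,\eta(h).
\end{equation}

\begin{lemma}\label{lem:onestep}
For each $h\in(0,T-t]$ there are trajectories $x^+,x^-$ from $(t,w)$ such that
\[
\Delta\rho(h,x^+)\ge-h\eta(h)-h^2,\qquad\Delta\rho(h,x^-)\le h\eta(h)+2h^2 .
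\]
In a control problem, $x^+$ is generated by a constant control independent of $h$.
\end{lemma}

\begin{proof}
We apply Theorem~\ref{thm:dpp} with $s=t+h$. Choose $a^*\in A$ with $\max_b\cH(a^*,b)=H(t,w,p)$. Let $x^+$ be generated by an $h^2$-optimal strategy and by $\alpha\equiv a^*$. The expression in braces is then at least $\rho(t,w)-h^2$, and $\cH(u(\cdot))\le H(t,w,p)$. The first inequality follows from \eqref{eq:freeze}.

By uniform continuity, there is a finitely valued Borel map $b:A\to B$ with $\cH(a,b(a))\ge H(t,w,p)-h$ for all $a$. Against the strategy $\Gamma\alpha=b\circ\alpha$, some $\alpha$ makes the expression in braces at most $\rho(t,w)+h^2$. By \eqref{eq:freeze}, the resulting trajectory $x^-$ satisfies the second inequality.
\end{proof}

\begin{theorem}\label{thm:existence}
The value functional of a problem of type $(\omega,\sigma,m)$ is a viscosity solution of \eqref{eq:HJ} in each of the following cases:
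\begin{enumerate}
\item the problem is a game and \eqref{CG} holds;
\item the problem is a control problem and \eqref{C1} and \eqref{C2} hold.
\end{enumerate}
The integral in \eqref{C1} is allowed to be infinite.
\end{theorem}

\begin{proof}
We know that $\rho\in\Psi$ and $\rho(T,\cdot)=g$. Fix $t<T$, $w\in V(R)$, $p\in\R^n$ and $C_*>c(w)$. We verify \eqref{eq:sub} and \eqref{eq:super}. The constants below do not depend on $h$.

For a path $x$, let $\Pi_hx$ be the path obtained by replacing $x$ on $[t,t+h]$ with its affine interpolant. Suppose that $x$ is a trajectory from $(t,w)$, or a uniform limit of such trajectories. Then $\Pi_hx$ is bounded by $R'$ and $R'$-Lipschitz, it equals $x$ outside $(t,t+h)$, and
\begin{equation}\label{eq:chord}
\|\Pi_hx(r)-x(r)\|\le2R'(r-t),\qquad r\in[t,t+h].
\end{equation}
By \eqref{eq:bounds}, the slope $l$ of the chord has norm at most $c(w)+2C_fR'h$. For small $h$, the path $\Pi_hx$ thus coincides up to time $t+h$ with a polygonal extension $v^l$ such that $\|l\|\le C_*$.

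\smallskip
\emph{Step 1: games.} Let $x^\pm$ be given by Lemma~\ref{lem:onestep}. By \eqref{eq:rho-local} and \eqref{eq:chord},
\[
|\Delta\rho(h,\Pi_hx^\pm)-\Delta\rho(h,x^\pm)|\le C\omega\bigl(h\,m(h)\bigr).
\]
Under \eqref{CG}, the right-hand side is $o(h)$ along a sequence $h\downarrow0$. This proves \eqref{eq:sub} and \eqref{eq:super}.

\smallskip
\emph{Step 2: the subsolution property for control problems.} Now $x=x^+$ solves
\[
\dot x(s)=f\bigl(s,x(s),x(s-\tau(s,x(s),a^*)),a^*\bigr).
\]
Since $x$ is Lipschitz, Assumption~\ref{ass:standing} gives $\|\dot x(s)-\dot x(s')\|\le C\sigma(|s-s'|)$ on $(t,T)$. Hence $\|\Pi_hx-x\|_\infty\le Ch\sigma(h)$, and \eqref{eq:rho-local} yields
\[
\Delta\rho(h,\Pi_hx)\ge-h\eta(h)-h^2-C\omega\bigl(h\,\sigma(h)\,m(h)\bigr).
\]
Thus \eqref{C2} implies \eqref{eq:sub}.

\smallskip
\emph{Step 3: a one-sided estimate for control problems.} Let $\alpha_k$ be a minimizing sequence for $\rho(t,w)$, with trajectories $x^k$. Let $\nu_k$ be the sum of $\mu_{t,w,\alpha_k}$ and Lebesgue measure on $[t,T]$. These measures on $[t-\bar\tau,T]$ have total mass $2(T-t)$. Passing to a subsequence, we may assume that $x^k\to x$ uniformly and $\nu_k\to\nu$ weakly. The limit $x$ need not be a trajectory. The mass of an open set is lower semicontinuous under weak convergence, so
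\begin{equation}\label{eq:nu}
\nu\bigl((t,t+\delta)\bigr)\le C\,m(\delta),\qquad0<\delta\le1.
\end{equation}

Fix a small $h$. The continuous functions $e_k(r)=\|\Pi_hx^k(r)-x^k(r)\|$ vanish outside $(t,t+h)$ and converge uniformly to $\|\Pi_hx(r)-x(r)\|$. We apply Lemma~\ref{lem:stability} at time $t+h$, with the control $\alpha_k$, to the histories $x^k_{t+h}$ and $(\Pi_hx^k)_{t+h}$, in this order. The occupation measure that appears is dominated by $\mu_{t,w,\alpha_k}$. Using also \eqref{eq:freeze} and the inequality $\cH\ge H(t,w,p)$, we obtain
\begin{align*}
\rho\bigl(t+h,(\Pi_hx^k)_{t+h}\bigr)
&\le J(t+h,x^k_{t+h},\alpha_k)+C\omega\Bigl(\int e_k\,d\nu_k\Bigr)\\
&=J(t,w,\alpha_k)-\int_t^{t+h}\cL(s,x^k_s,\alpha_k(s))\,ds+C\omega\Bigl(\int e_k\,d\nu_k\Bigr)\\
&\le J(t,w,\alpha_k)+p\cdot\bigl(x^k(t+h)-w(0)\bigr)-hH(t,w,p)\\
&\qquad+h\eta(h)+C\omega\Bigl(\int e_k\,d\nu_k\Bigr),
\end{align*}
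with $C$ independent of $k$. Let $k\to\infty$. By \eqref{eq:rho-cont} and \eqref{eq:chord},
\begin{equation}\label{eq:onesided}
\Delta\rho(h,\Pi_hx)\le h\eta(h)+C\omega(Q(h)),\qquad Q(h):=\int_{(t,t+h)}(r-t)\,\nu(dr).
\end{equation}
Neither $x$ nor $\nu$ depends on $h$.

\smallskip
\emph{Step 4: selection of scales.} By \eqref{eq:onesided}, inequality \eqref{eq:super} follows once we show that $\liminf_{h\downarrow0}\omega(Q(h))/h=0$. If this is false, there is $c\in(0,1)$ such that $Q(h)\ge\omega^{-1}(ch)$ for all small $h$. For all small $\delta$, Tonelli's theorem and \eqref{eq:nu} then give
\begin{align*}
c\int_0^{c\delta}\frac{\omega^{-1}(r)}{r^2}\,dr
&=\int_0^\delta\frac{\omega^{-1}(ch)}{h^2}\,dh\le\int_0^\delta\frac{Q(h)}{h^2}\,dh\\
&=\int_{(t,t+\delta)}\Bigl(1-\frac{r-t}\delta\Bigr)\nu(dr)\le C\,m(\delta)\le\frac Cc\,m(c\delta).
\end{align*}
This contradicts \eqref{C1}.
\end{proof}

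\section{Uniqueness of viscosity solutions}\label{sec:unique}

The comparison argument uses only Assumption~\ref{ass:standing}. We formulate it so that it applies to $\rho$ even when $\rho$ is not a viscosity solution. Say that $\varphi$ has property $(S^+)$ if $\varphi\in\Psi^+$ and
\[
\limsup_{h\downarrow0}\ \sup_x\frac{\Delta\varphi(h,x)}h\ge0\qquad\text{for all }(t,w,p)\text{ with }t<T,
\]
where $x$ ranges over the admissible extensions of $(t,w)$ up to time $t+h$. Property $(S^-)$ means that $\varphi\in\Psi^-$ and $\liminf_{h\downarrow0}\inf_x\Delta\varphi(h,x)/h\le0$ for the same parameters.

By Lemma~\ref{lem:criterion} with $C_*=c(w)+1$, viscosity subsolutions have property $(S^+)$ and viscosity supersolutions have property $(S^-)$. By Lemma~\ref{lem:onestep}, the functional $\rho$ has both. We first integrate these local properties.

\begin{lemma}\label{lem:integrate}
Let $\varphi$ have property $(S^+)$, and let $(t,w)\in\G$, $s\in(t,T]$, $p\in\R^n$ and $\varepsilon>0$. There is an admissible extension $x$ of $(t,w)$ up to time $s$ such that
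\begin{equation}\label{eq:integrated}
\varphi(s,x_s)-\varphi(t,w)\ge\int_t^s\bigl[p\cdot\dot x(r)-H(r,x_r,p)-\varepsilon\bigr]\,dr .
\end{equation}
Under $(S^-)$, the same holds with $\le$ in place of $\ge$ and $+\varepsilon$ in place of $-\varepsilon$.
\end{lemma}

\begin{proof}
Consider the pairs $(s',x)$, where $s'\in[t,s]$ and $x$ is an admissible extension up to time $s'$ satisfying \eqref{eq:integrated} with $s'$ in place of $s$. This set contains the pair with $s'=t$. Order it by prolongation.

Every nonempty chain has an upper bound. Indeed, if its final times have a supremum $s^*$ that is not attained, the union of its paths is Lipschitz and extends to an admissible extension up to time $s^*$. Since $\varphi\in\Psi^+$, the inequality passes to the limit. By Zorn's lemma there is a maximal pair $(s',x)$.

Suppose that $s'<s$. By \eqref{eq:bounds} and the continuity of $H$, there is $\delta\in(0,s-s']$ such that
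\[
|H(r,y_r,p)-H(s',x_{s'},p)|\le\varepsilon/2,\qquad s'\le r\le s'+\delta,
\]
along all admissible extensions $y$ of $(s',x_{s'})$. Property $(S^+)$ at this point provides $h\in(0,\delta]$ and such an extension with $\Delta\varphi(h,y)\ge-\varepsilon h/2$. Therefore
\[
\varphi(s'+h,y_{s'+h})-\varphi(s',x_{s'})\ge\int_{s'}^{s'+h}\bigl[p\cdot\dot y(r)-H(r,y_r,p)-\varepsilon\bigr]\,dr .
\]
Prolonging $x$ by $y$ contradicts maximality. The proof under $(S^-)$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:comparison}
Let $\psi_1$ have property $(S^+)$ and $\psi_2$ have property $(S^-)$. If $\psi_1(T,\cdot)\le g\le\psi_2(T,\cdot)$, then $\psi_1\le\psi_2$ on $\G$.
\end{lemma}

\begin{proof}
Fix $t<T$ and $w\in V(R)$. By \eqref{eq:key}, there is $\lambda>0$ such that
\begin{equation}\label{eq:H-lip}
|H(s,w_1,p)-H(s,w_2,p)|\le\lambda(1+\|p\|)\|w_1-w_2\|_\infty,\qquad w_1,w_2\in V(R').
\end{equation}
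Let $K>0$. For two admissible extensions $x,y$ of $(t,w)$, put $\xi=x-y$ and
\begin{gather*}
M(s)=\max_{[t,s]}\|\xi\|,\qquad W=\bigl(M^2-\|\xi\|^2\bigr)^2+\|\xi\|^4,\\
P(s)=4Ke^{-8\lambda(s-t)}\bigl(2\|\xi(s)\|^2-M(s)^2\bigr)\xi(s).
\end{gather*}
These functions are Lipschitz, with constants independent of the pair $x,y$. Their values at time $s$ depend only on the paths up to time $s$.

The function $M$ is locally constant on the open set where $\|\xi\|<M$. Hence $(M^2-\|\xi\|^2)\dot M=0$ and $\dot W=4(2\|\xi\|^2-M^2)\,\xi\cdot\dot\xi$ almost everywhere. Moreover, $W\ge M^4/2$ and $\|P\|\le4Ke^{-8\lambda(s-t)}M^3$. Consequently,
\[
\frac d{ds}\bigl(Ke^{-8\lambda(s-t)}W\bigr)\le P\cdot\dot\xi-\lambda\|P\|M .
\]
With $c_0=\frac12e^{-8\lambda(T-t)}$, all pairs of extensions up to time $T$ thus satisfy
\begin{equation}\label{eq:lyapunov}
\int_t^T\bigl(P\cdot\dot\xi-\lambda\|P\|M\bigr)\,ds\ge c_0KM(T)^4 .
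\end{equation}

Fix $\varepsilon>0$ and a partition $t=s_0<\dots<s_k=T$ of mesh at most $\varepsilon$. We construct $x$ and $y$ successively on its intervals. Once they are defined up to time $s_i$, we apply Lemma~\ref{lem:integrate} on $[s_i,s_{i+1}]$ with the vector $P(s_i)$. We prolong $x$ by using $\psi_1$, and $y$ by using $\psi_2$. Let $p(s)=P(s_i)$ on $[s_i,s_{i+1})$. Summing the inequalities, subtracting, and using \eqref{eq:H-lip} and the terminal inequalities, we find
\[
(\psi_1-\psi_2)(t,w)\le g(x_T)-g(y_T)-\int_t^T\bigl[p\cdot\dot\xi-\lambda(1+\|p\|)M\bigr]\,ds+2\varepsilon(T-t).
\]
We have $\|p-P\|_\infty\le C_K\varepsilon$, with $C_K$ independent of $\varepsilon$, and
\[
g(x_T)-g(y_T)+\lambda\int_t^TM\,ds\le C\omega(M(T)),
\]
with $C$ independent of $K$ and $\varepsilon$. Applying \eqref{eq:lyapunov} and letting $\varepsilon\downarrow0$ gives
\[
(\psi_1-\psi_2)(t,w)\le\max_{0\le r\le2R'}\bigl\{C\omega(r)-c_0Kr^4\bigr\}.
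\]
The right-hand side tends to $0$ as $K\to\infty$.
\end{proof}

\begin{theorem}\label{thm:comparison}
Let Assumption~\ref{ass:standing} hold. Every viscosity subsolution $\psi_1\in\Psi^+$ with $\psi_1(T,\cdot)\le g$ satisfies $\psi_1\le\rho$. Every viscosity supersolution $\psi_2\in\Psi^-$ with $\psi_2(T,\cdot)\ge g$ satisfies $\psi_2\ge\rho$. In particular, any viscosity solution of \eqref{eq:HJ} equals $\rho$. In the two cases of Theorem~\ref{thm:existence}, $\rho$ is therefore the unique viscosity solution in $\Psi$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:comparison} to the pairs $(\psi_1,\rho)$ and $(\rho,\psi_2)$.
\end{proof}

The comparison theorem of \cite{JMWZZ} is recovered by taking $g=\psi_1(T,\cdot)$. For Lipschitz terminal costs, the characterization can also be stated with the Dini derivatives $\partial^-\varphi(t,w;l)$ and $\partial^+\varphi(t,w;l)$. These are the lower and upper limits of $[\varphi(t+h,v^l_{t+h})-\varphi(t,w)]/h$ as $h\downarrow0$.

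\begin{corollary}\label{cor:lipschitz}
Consider a control problem that satisfies conditions 1 and 2 of Assumption~\ref{ass:standing}, with $g$ Lipschitz for $\|\cdot\|_\cX$ on each $V(R)$. Then $\rho$ is the unique viscosity solution of \eqref{eq:HJ} in $\Psi$. It is also the unique $\varphi\in\Psi$ such that $\varphi(T,\cdot)=g$ and
\begin{equation}\label{eq:dini}
\inf_{\|l\|\le c(w)}\bigl\{\partial^-\varphi(t,w;l)-p\cdot l\bigr\}\le-H(t,w,p)\le\sup_{\|l\|\le c(w)}\bigl\{\partial^+\varphi(t,w;l)-p\cdot l\bigr\}
\end{equation}
for all $(t,w,p)$ with $t<T$.
\end{corollary}

\begin{proof}
By Remark~\ref{rem:moduli}, the problem is of type $(\omega,\sigma,1)$ with $\omega(r)=r$ and some $\sigma$. The integral in \eqref{C1} is infinite, and \eqref{C2} holds because $\sigma(0+)=0$. This proves the first statement.

The inequalities \eqref{eq:dini} imply \eqref{eq:sub} and \eqref{eq:super}, so it remains to check them for $\rho$. By \eqref{eq:super}, there are $h_k\downarrow0$ and $l_k$ with $\|l_k\|\le c(w)+1/k$ and $\Delta\rho(h_k,v^{l_k})\le h_k/k$. We may assume that $l_k\to l$. By \eqref{eq:rho-cont}, replacing $l_k$ with $l$ changes $\Delta\rho$ by $o(h_k)$. This gives the first inequality in \eqref{eq:dini}. The second follows from \eqref{eq:sub} in the same way.
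\end{proof}

\begin{remark}\label{rem:classes}
The class $\Phi$ is too small for Corollary~\ref{cor:lipschitz}. Take $n=1$, $I=[0,1]$, $\bar\tau=2$, $f=0$, $g=0$, $L=y$ and $\tau(s)=s+1$. Then $\rho(0,w)=w(-1)$. The histories $w^\varepsilon(\theta)=(\varepsilon-|\theta+1|)_+$, $0<\varepsilon<1$, lie in $V(1)$ and satisfy $\|w^\varepsilon\|_\cX=\varepsilon^2$ and $\rho(0,w^\varepsilon)=\varepsilon$. Hence $\rho\notin\Phi$, and \eqref{eq:HJ} has no solution in $\Phi$.

On the other hand, left continuity along paths cannot be omitted. If $\rho$ is a viscosity solution, then $\rho+\mathbf 1_{\{t<T\}}$ has the same terminal values and passes all the tests in Definition~\ref{def:viscosity}.
\end{remark}

\section{Sharpness of the existence conditions}\label{sec:sharp}

The counterexamples are built from a curve that stays away from every straight line at every scale. Let $\kappa=e^{-4\pi}$. If $\varsigma$ is a modulus or the constant $1$, set
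\[
\gamma_\varsigma(r)=\int_0^r\varsigma(s)\sin(\log s)\,ds\quad(r>0),\qquad\gamma_\varsigma(r)=0\quad(r\le0).
\]

\begin{lemma}\label{lem:curve}
For all $h>0$ and $l\in\R$, there is a closed interval $Z\subset[\kappa h,h]$ of length $\kappa h$ such that
\[
|\gamma_\varsigma(r)-lr|\ge\tfrac12\kappa^2h\,\varsigma(h),\qquad r\in Z.
\]
If $\varsigma$ is a modulus, then $|\dot\gamma_\varsigma(r)-\dot\gamma_\varsigma(r')|\le3\varsigma(|r-r'|)$ for $r,r'\ge0$.
\end{lemma}

\begin{proof}
Suppose that $l\le0$. On $[\kappa h,h]$, the function $\log r$ covers two periods of the sine. So $\sin(\log r)\ge1/2$ on a subinterval of length at least $\kappa h(e^{2\pi/3}-1)>4\kappa h$. There the derivative of $\gamma_\varsigma(r)-lr$ is at least $\varsigma(\kappa h)/2\ge\kappa\varsigma(h)/2$. Take a part of this subinterval of length $4\kappa h$. Let $Z$ be its last quarter if $\gamma_\varsigma(r)-lr$ is nonnegative at its midpoint, and its first quarter otherwise. For $l>0$, argue in the same way where $\sin(\log r)\le-1/2$.

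For the second statement, let $r>0$ and $r'=r+d>r$. Then
\[
|\dot\gamma_\varsigma(r')-\dot\gamma_\varsigma(r)|\le\varsigma(d)+\varsigma(r)\min\{2,d/r\}\le3\varsigma(d),
\]
as one sees by treating $r\le d$ and $r>d$ separately. The case $r=0$ follows by continuity.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\omega,\sigma$ be moduli, and let $m$ be a modulus or the constant $1$.
\begin{enumerate}
\item Problem \eqref{eq:HJ} has a viscosity solution for every control problem of type $(\omega,\sigma,m)$ if and only if \eqref{C1} and \eqref{C2} hold.
\item Problem \eqref{eq:HJ} has a viscosity solution for every game of type $(\omega,\sigma,m)$ if and only if \eqref{CG} holds.
\end{enumerate}
Here $n$, $I$, $\bar\tau$ and the control sets are allowed to vary. When a condition fails, there is a counterexample with $n\le3$, with $L=0$, and with a Lipschitz delay that does not depend on the controls.
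\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:existence}. For necessity, by Theorem~\ref{thm:comparison}, it is enough to construct problems in which $\rho$ violates \eqref{eq:sub} or \eqref{eq:super}.

In this proof, numerical subscripts denote coordinates. All three examples have $I=[0,3]$, $\bar\tau=3$, $L=0$ and $\tau(s,z)=s-D(s,z)$, with $D$ Lipschitz. The second coordinate and the terminal cost are
\[
\dot x_2(s)=\bigl|x_1(D(s,x(s)))-\gamma_\varsigma(D(s,x(s)))\bigr|,\qquad g(w)=\pm\,\omega(\|w_2\|_1).
\]
This component of $f$ is Lipschitz in all its variables, and $g$ has modulus $\omega$. We test at $(t,w,p)=(0,0,0)$, with $C_*=C_f+1$. In each example we will have $\rho(0,0)=0$. Since $H(0,0,0)=0$, this gives $\Delta\rho(h,v^l)=\rho(h,v^l_h)$.

Along a trajectory starting from $(h,v^l_h)$ with $h\le1/2$, the coordinate $x_2$ is nondecreasing on $[h,3]$. Hence
\begin{equation}\label{eq:record}
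\int_0^3|x_2|\,ds\ge\int_{1/2}^1\bigl(x_2(s+2)-x_2(s)\bigr)\,ds\ge\frac12\int_1^{5/2}\dot x_2\,ds .
\end{equation}
Let $Z$ be the interval of Lemma~\ref{lem:curve} for $h$ and $l_1$. Since $x_1(r)=l_1r$ on $[0,h]$, \eqref{eq:record} implies
\begin{equation}\label{eq:record2}
\int_0^3|x_2|\,ds\ge\tfrac14\kappa^2h\,\varsigma(h)\,\bigl|\{s\in[1,\tfrac52]:\ D(s,x(s))\in Z\}\bigr| .
\end{equation}
Below, $c$ denotes positive constants independent of $h$ and $l$.

\smallskip
\emph{Case 1: \eqref{C1} fails.} Put $q(r)=\omega^{-1}(r)/r^2$ and $N(h)=\int_0^hq(r)\,dr$. Then $N$ is finite and $N\le Cm$ on $(0,2]$. Let $D(s)=s-1$ on $[0,1]\cup[2,3]$. On $[1,2]$, let $D$ be the inverse of
\[
[0,1]\ni r\longmapsto1+\frac{r+N(r)}{1+N(1)}.
\]
Then $D$ is Lipschitz and $0\le s-D(s)\le2$. The image of Lebesgue measure under $D$ has density $(1+q)/(1+N(1))$ on $(0,1)$, and density at most $1$ elsewhere.

Since $rq(r)$ is nondecreasing, we have $rq(r)\log2\le N(2r)\le Cm(r)$ for $r\le1$. Thus $q(r)\le Cm(\delta)/\delta$ for $\delta\le r\le1$. The integral of $q$ over a subinterval of $(0,1)$ of length at most $\delta$ is therefore bounded by $N(\delta)+Cm(\delta)\le Cm(\delta)$. This verifies the bound in Definition~\ref{def:type}.

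Take $n=2$, $\varsigma\equiv1$, $\dot x_1=\alpha\in[-1,1]$, and the sign $+$ in $g$. This is a control problem of type $(\omega,\sigma,m)$. The control $\alpha=\dot\gamma_\varsigma$ keeps $x_2=0$, so $\rho(0,0)=0$. The time spent by $D$ in $Z$ lies in $[1,2]$ and has measure at least $c\int_Zq\,dr\ge c\,\omega^{-1}(\kappa h)/h$. By \eqref{eq:record2},
\[
\rho(h,v^l_h)\ge\omega\bigl(c\,\omega^{-1}(\kappa h)\bigr)\ge ch
\]
for all $l$ and all $h\le1/2$. Hence \eqref{eq:super} fails.

\smallskip
In the two remaining cases, a third coordinate selects the part of the past that is read. Let $\pi:\R\to[0,1]$ be the nearest-point projection. For $s\in[0,1]$, put $d(s)=m^{-1}(m(1)s)$ if $m$ is a modulus, and $d(s)=0$ if $m\equiv1$. Since $m^{-1}$ is convex and increasing on $[0,\infty)$ in the first case, $d$ is Lipschitz. Define
\[
D(s,z)=\begin{cases}
s-2,&0\le s\le1,\\
-1+(s-1)(1+\pi(z_3)),&1\le s\le2,\\
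\pi(z_3)+d(s-2),&2\le s\le3,
\end{cases}
\qquad\dot x_3(s)=(1-s)_+\,\zeta(s),
\]
where $\zeta(s)\in[-1,1]$ is a control. The function $D$ is Lipschitz, and $0\le s-D(s,z)\le3$. Along any trajectory, $\dot x_3$ vanishes after time $1$. In the three phases, the delayed time therefore spends at most $\delta$, $\delta$ and $m(\delta)/m(1)$, respectively, in an interval of length $\delta$. The bound in Definition~\ref{def:type} follows.

Start from $(h,v^l_h)$, with $h$ small and $\|l\|\le C_*$. A suitable constant control $\zeta$ brings $x_3$ at time $1$ to the left endpoint of $Z$. The delayed time then lies in $Z$ for
\[
2\le s\le2+\min\Bigl\{\frac12,\frac{m(\kappa h)}{m(1)}\Bigr\}.
\]
Whatever the behavior of $x_1$ after time $h$, \eqref{eq:record2} gives
\begin{equation}\label{eq:steer}
\int_0^3|x_2|\,ds\ge c\,h\,\varsigma(h)\,m(h).
\end{equation}

\emph{Case 2: \eqref{C2} fails.} Take $\varsigma=\sigma$, $\dot x_1=\dot\gamma_\sigma(s)$, $\zeta=\alpha$, and the sign $-$ in $g$. By Lemma~\ref{lem:curve}, this is a control problem of type $(\omega,\sigma,m)$. Every trajectory from $(0,0)$ has $x_1=\gamma_\sigma$ and $x_2=0$, so $\rho(0,0)=0$. By \eqref{eq:steer} and the failure of \eqref{C2},
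\[
\rho(h,v^l_h)\le-c\,\omega\bigl(h\,\sigma(h)\,m(h)\bigr)\le-ch
\]
for all small $h$ and all $\|l\|\le C_*$. Hence \eqref{eq:sub} fails.

\smallskip
\emph{Case 3: \eqref{CG} fails.} Take $\varsigma\equiv1$, $A=B=[-1,1]$, $\dot x_1=\alpha$, $\zeta=\beta$, and the sign $+$ in $g$. This is a game of type $(\omega,\sigma,m)$. The control $\alpha=\dot\gamma_\varsigma$ keeps $x_2=0$ against every strategy, so $\rho(0,0)=0$. From $(h,v^l_h)$, the maximizing player can use the constant control that gives \eqref{eq:steer}. Therefore
\[
\rho(h,v^l_h)\ge c\,\omega\bigl(h\,m(h)\bigr)\ge ch
\]
for all small $h$ and all $\|l\|\le C_*$. Hence \eqref{eq:super} fails.
\end{proof}

We finish by evaluating the conditions in the main special cases. Call a class of problems \emph{solvable} if \eqref{eq:HJ} has a viscosity solution for each of its members. By Theorem~\ref{thm:comparison}, that solution is unique and equals $\rho$.

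\begin{corollary}\label{cor:thresholds}
Let $\omega$ and $\sigma$ be moduli.
\begin{enumerate}
\item If $\int_0^1\sigma(h)h^{-1}\,dh<\infty$, the class of control problems of type $(\omega,\sigma,1)$ is solvable if and only if $\int_0^1dr/\omega(r)=\infty$.
\item The class of games of type $(\omega,\sigma,1)$ is never solvable. If $\omega(r)=r$ and $m$ is any modulus, the class of games of type $(\omega,\sigma,m)$ is solvable.
\item Let $\omega(r)=r^a$ and $m(h)=h^b$, with $a,b\in(0,1]$. For control problems and for games, the class of type $(\omega,\sigma,m)$ is solvable if and only if $a>1/(1+b)$. For $a=1/2$, there is a control problem with a constant delay and no viscosity solution.
\end{enumerate}
\end{corollary}

\begin{proof}
For $m\equiv1$, condition \eqref{C1} says that $\int_0^1\omega^{-1}(h)h^{-2}\,dh=\infty$. By Tonelli's theorem,
\[
\int_0^1\frac{\omega^{-1}(h)}{h^2}\,dh=\int_0^{\omega^{-1}(1)}\Bigl(\frac1{\omega(r)}-1\Bigr)dr,
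\]
so this is Osgood's condition. If it holds and \eqref{C2} fails, then $\sigma(h)/h\ge\omega^{-1}(ch)/h^2$ for some $c>0$ and all small $h$. This contradicts the hypothesis on $\sigma$, and proves the first statement.

For $m\equiv1$, condition \eqref{CG} fails because $\omega(h)/h\ge\omega(1)$ on $(0,1]$. For $\omega(r)=r$, it reduces to $m(0+)=0$. This proves the second statement.

For powers, each of \eqref{C1} and \eqref{CG} is equivalent to $a(1+b)>1$, and \eqref{CG} implies \eqref{C2}. Finally, for $\omega(r)=\sqrt r$ and $m(h)=h$, Case 1 in the proof of Theorem~\ref{thm:sharp} has $N(r)=r$, and hence $D(s)=s-1$ on all of $[0,3]$.
\end{proof}

\end{document}
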